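\documentclass[letterpaper, 10pt, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\title{\LARGE \bf Global sufficiency of linear observers above an order threshold in the mean square optimal coherent quantum filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mA{\mathbb{A}}
\def\Tr{\mathrm{Tr}\,}
\def\rank{\mathrm{rank}\,}
\def\diag{\mathrm{diag}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\bra{\langle}
\def\ket{\rangle}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\x{\times}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\Ups{\Upsilon}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
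\def\cR{\mathcal{R}}
\def\fH{\mathfrak{H}}
\def\fF{\mathfrak{F}}
\def\sX{\mathsf{X}}
\def\sY{\mathsf{Y}}
\def\Zlin{\cZ_{\mathrm{lin}}}
\def\Zall{\cZ_{\mathrm{all}}}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
We study the coherent quantum filtering problem for a stable linear quantum plant with $n$ variables. An observer with $\nu$ variables, subject to a prescribed linear noise coupling of rank $\ell$, estimates $q$ linear combinations of the plant variables without measurements. Vladimirov proved that a stationary point of the mean square error among linear observers stays stationary under infinitesimal Weyl variations. We prove a global form of this sufficiency. Suppose the entries of the estimate are linearly independent modulo the noise coupling operators, and $\nu\>(n+1)q+\ell-1$. Then the infimum of the error over all observers, linear or not, equals the infimum over linear observers of the same order. The common value is the supremum of a concave function computed from algebraic Riccati equations of order $n$. Neither hypothesis can be omitted. For $\ell\>q$, the conclusion fails in an example at every smaller even order $\nu\>q+\ell+2$. Without the independence condition, it fails for a one-mode plant at every even order $\nu\>4$.
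\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Open quantum systems coupled to boson fields are commonly modelled by the quantum stochastic differential equations (QSDEs) of Hudson and Parthasarathy \cite{HP,P}. Such a model is determined by its energy operators, namely a Hamiltonian and a vector of system-field coupling operators. When these are, respectively, quadratic and linear in canonical variables, the system is an open quantum harmonic oscillator (OQHO) and its QSDE is linear. The coefficients of that equation obey physical realizability (PR) conditions \cite{JNP}, which express the preservation of the canonical commutation relations (CCRs).

In coherent quantum filtering (CQF), the output field of an OQHO drives a second quantum system, whose variables should track those of the plant \cite{MJ,VP}. The Kalman filter for the noncommutative output is physically realizable only under restrictive conditions \cite{AMPJM}. Linear observers have therefore been designed by adding quantum noise to a given filter \cite{MJ,VA}, or through first-order optimality conditions under the PR constraints \cite{VP}. This leaves the question of whether a nonlinear observer can do better. Using the transverse Hamiltonian method \cite{V_trans}, Vladimirov \cite[Theorem 2]{V_weyl} showed that a linear observer is stationary among linear observers if and only if it is stationary under Weyl variations of its energy operators. That theorem, the closest earlier result, concerns first derivatives of the cost and does not compare the optimal values of the two classes.

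In the present paper, we compare these values in the setting of \cite{V_weyl}, where the order $\nu$ of the observer, its CCRs, its estimate $G\xi$ and its noise coupling $N_2\xi$ are all prescribed. Let $n$ be the order of the stable plant, $q$ the dimension of the estimate, and $\ell:=\rank N_2$. Our main result, Theorem~\ref{th:main}, assumes that the rows of $G$ are linearly independent modulo those of $N_2$ and that $\nu\>(n+1)q+\ell-1$. It states that the two infima coincide, and gives their value in terms of Riccati equations. Under these assumptions, Weyl variations of any amplitude, and all other nonlinear modifications, give no advantage over the best linear observers. We also show that the bound on $\nu$ is exact for $\ell\>q$ and $nq>4$, and that no bound on $\nu$ can replace the independence condition. The nonlinear observers in these counterexamples have general self-adjoint energy operators. We do not claim that they are small Weyl perturbations of linear observers.

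Several ingredients come from earlier work. The lower bound follows the reasoning behind the Holevo bound for Gaussian states \cite{H}. It uses the interpolated inner products which Yamagata \cite{Y} related to the Lagrangian dual of that bound. For the symmetric inner product, operator-valued least squares estimation was studied by Personick \cite{Pe}, and its Gaussian case by Tsang \cite{T}. Complex Kalman filters for quantum signals appear in Belavkin's work \cite{B}. Realizing a transfer function by solving for a CCR matrix is an idea found in \cite{VuP}, and storing the relevant part of an output field in finitely many modes is the principle of coherent absorbers \cite{SRZ}.

Sections~\ref{sec:not}--\ref{sec:CQF} fix the notation, the plant and the problem. Section~\ref{sec:lower} bounds the cost of an arbitrary observer from below. Section~\ref{sec:main} approaches this bound by linear observers and proves the main theorem. Sections~\ref{sec:sharp} and~\ref{sec:rank} examine its two hypotheses, and Section~\ref{sec:conc} concludes.

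\section{PRINCIPAL NOTATION}\label{sec:not}

The transpose, the complex conjugate transpose and the operator adjoint are written as $(\cdot)^{\rT}$, $(\cdot)^*$ and $(\cdot)^{\dagger}$. For vectors of operators, $[X,Y^{\rT}]$ is the matrix of commutators $[X_j,Y_k]$. Real antisymmetric matrices of order $d$ form the space $\mA_d$, with inner product $\bra M,N\ket:=\Tr(M^{\rT}N)$. For even $d$, we put
$$
  J_d:=I_{d/2}\ox\bJ,\qquad \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
The Frobenius, trace and operator norms of a matrix are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a transfer function, $\|\cdot\|_\infty$ is the $H^\infty$ norm.

A \emph{kernel} is a square integrable matrix-valued function $k$ on $[0,\infty)$, extended by zero to negative times. Its $L^2$ norm is $\|k\|$, and its Laplace transform $\hat k$ belongs to the Hardy space $H^2$. A real kernel is \emph{rational} if $k(t)=c\re^{t\alpha}\beta$ with real matrices and Hurwitz $\alpha$. For a real rational function, $\phi^{\sim}(s):=\phi(-s)^{\rT}$, which equals $\phi(s)^*$ on the imaginary axis.

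\section{QUANTUM PLANTS AND THEIR OUTPUTS}\label{sec:plant}

The plant is an OQHO on a Hilbert space $\cH$. Its $n$ variables satisfy $[X,X^{\rT}]=2i\Theta$ with $\Theta\in\mA_n$; all CCRs are understood in the Weyl form. It is driven by an $m$-dimensional quantum Wiener process $W$ in the vacuum state of a Fock space $\cF$. We list field quadratures in conjugate pairs, so that $\rd W\rd W^{\rT}=(I_m+iJ_m)\rd t$. The energy operators $H=\frac12X^{\rT}RX$ and $L=NX$, with real matrices $R=R^{\rT}$ and $N$, generate a unitary evolution $U(t)$ on $\cH\ox\cF$.

The observer receives $p\>2$ output quadratures, with $p$ even. After relabelling, they are selected by $\Pi=\begin{bmatrix}I_p&0\end{bmatrix}$, and we denote them by $y$. Then
\begin{equation}\label{plant}
  \rd X=AX\rd t+B\rd W,\qquad \rd y=CX\rd t+\Pi\rd W,
\end{equation}
where $A:=2\Theta(R+N^{\rT}J_mN)$, $B:=2\Theta N^{\rT}$ and $C:=2\Pi J_mN$. These matrices satisfy
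\begin{equation}\label{PR}
  A\Theta+\Theta A^{\rT}+BJ_mB^{\rT}=0,\qquad \Theta C^{\rT}+BJ_m\Pi^{\rT}=0.
\end{equation}
As in \cite{V_weyl}, $A$ is assumed to be Hurwitz throughout. Hence $\Theta$ is nonsingular, $n$ is even, and the plant has a zero-mean Gaussian invariant state.

Consider the transfer functions
$$
  \sX(s):=(sI-A)^{-1}B,\qquad \sY(s):=\Pi+C\sX(s).
$$
The first equality in (\ref{PR}) can be written as $BJ_mB^{\rT}=(sI-A)\Theta+\Theta(-sI-A^{\rT})$. Together with the second one, it gives
\begin{equation}\label{Junit}
  \sX J_m\sY^{\sim}=\Theta(-sI-A^{\rT})^{-1}C^{\rT},\qquad \sY J_m\sY^{\sim}=J_p.
\end{equation}
Thus $\sY$ has the right inverse $J_m\sY^{\sim}J_p^{-1}$, and
\begin{equation}\label{coerc}
  \sY\sY^*\succcurlyeq\|\sY\|_\infty^{-2}I_p\quad\text{on the imaginary axis.}
\end{equation}
For a real $(q\x p)$ kernel $k$ and a given $F\in\mR^{q\x n}$, define a kernel $h_k$ and a matrix $\tau(k)\in\mA_q$ by
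\begin{equation}\label{hk}
  \hat h_k:=F\sX-\hat k\sY,\qquad \tau(k):=\int_0^\infty kJ_pk^{\rT}\rd t.
\end{equation}
Here $h_k$ maps $W$ to the error of estimating $FX$ by the convolution of $k$ with $\rd y$. The product of two $H^2$ functions integrates to zero over the imaginary axis. Therefore (\ref{PR}), (\ref{Junit}) and the Plancherel theorem yield
\begin{equation}\label{hJh}
  \int_0^\infty h_kJ_mh_k^{\rT}\rd t=F\Theta F^{\rT}+\tau(k).
\end{equation}

\section{COHERENT QUANTUM FILTERING PROBLEM}\label{sec:CQF}

The observer has $\nu$ variables which act irreducibly on a space $\fH$ and satisfy $[\xi,\xi^{\rT}]=2i\vartheta$. The matrix $\vartheta\in\mA_\nu$ is nonsingular, as it must be for a stable linear observer to exist, so $\nu$ is even. Besides $y$, the observer is driven by a vacuum quantum Wiener process $\omega$ of even dimension $\mu$ on a Fock space $\fF$. Its coupling to $\omega$ is $\Psi=N_2\xi$ and its estimate of $FX$ is $G\xi$. The real matrices $\vartheta$, $N_2$, $F$, $G$ are fixed. The decision variables are the Hamiltonian $\Gamma$ and the vector $\Phi$ of $p$ operators of coupling to $y$.

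An \emph{observer} is any choice of self-adjoint $\Gamma,\Phi_1,\ldots,\Phi_p$ on $\fH$, together with a unitary adapted solution $V$, $V(0)=I$, of the QSDE
$$
  \rd V=-\Big(i(\Gamma\rd t+\Phi^{\rT}\Pi\rd W+\Psi^{\rT}\rd\omega)
  +\tfrac12\big(\Phi^{\rT}(I_p+iJ_p)\Phi+\Psi^{\rT}(I_\mu+iJ_\mu)\Psi\big)\rd t\Big)V.
$$
The operator $V(t)$ acts on $\fH\ox\cF_t^{\Pi}\ox\fF$, where $\cF_t^{\Pi}$ is the Fock space of $\Pi W$ over $[0,t]$. The cascade evolves by $V(t)U(t)$. Indeed, by the quantum Ito formula, this product has Hamiltonian $H+\Gamma+\Phi^{\rT}\Pi J_mL$ and coupling operators $L+\Pi^{\rT}\Phi$ and $\Psi$, which is the series connection \cite{GJ} used in \cite{V_weyl}.

The plant starts in its invariant state. The observer starts independently, in a state with finite moments of all orders. The cost is
\begin{equation}\label{cost}
  \cZ:=\limsup_{t\to\infty}\bE\big(E(t)^{\rT}E(t)\big),\qquad E:=FX-G\xi,
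\end{equation}
where the expectation is $+\infty$ if the second moments do not exist. Under the ergodicity assumptions of \cite{V_weyl}, the initial state is irrelevant and (\ref{cost}) is the cost considered there. Let $\Zall$ be the infimum of $\cZ$ over all observers.

A \emph{linear observer} has $\Gamma=\frac12\xi^{\rT}r\xi$ and $\Phi=N_1\xi$ with real $r=r^{\rT}$ and $N_1$, so that
\begin{gather}
\nonumber
  \rd\xi=a\xi\rd t+b_1\rd y+b_2\rd\omega,\\
\label{ab}
  a=2\vartheta(r+N_1^{\rT}J_pN_1+N_2^{\rT}J_\mu N_2),\qquad b_1=2\vartheta N_1^{\rT},\qquad b_2=2\vartheta N_2^{\rT}.
\end{gather}
We require $a$ to be Hurwitz, and denote the infimum of $\cZ$ over this class by $\Zlin$. Solving (\ref{ab}) for $N_1$ and $r$ shows that, with $b_2$ as above, a pair $(a,b_1)$ has this form if and only if
\begin{equation}\label{PRobs}
  a\vartheta+\vartheta a^{\rT}+b_1J_pb_1^{\rT}+b_2J_\mu b_2^{\rT}=0.
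\end{equation}
In terms of the kernels $k(t):=G\re^{ta}b_1$ and $g(t):=G\re^{ta}b_2$, a linear observer satisfies
\begin{equation}\label{lincost}
  \cZ=\|h_k\|^2+\|g\|^2,\qquad
  \Ups:=G\vartheta G^{\rT}=\tau(k)+\int_0^\infty gJ_\mu g^{\rT}\rd t.
\end{equation}

Write $N_2=DN_0$, where $N_0$ has $\ell:=\rank N_2$ independent rows and $D$ has full column rank. Put
\begin{equation}\label{S}
  \Xi:=\begin{bmatrix}G\\N_0\end{bmatrix},\qquad S:=\Xi\vartheta\Xi^{\rT}\in\mA_{q+\ell}.
\end{equation}
The independence condition of Section~\ref{sec:intro} is
\begin{equation}\label{rank}
  \rank\Xi=q+\ell.
\end{equation}
It holds for almost all $(G,N_2)$ when $\nu\>q+\mu$. For $N_2=0$, it only says that $G$ has full row rank. It allows the noise to enter the estimate directly, that is, $Gb_2\ne0$.

\section{A LOWER BOUND FOR ARBITRARY OBSERVERS}\label{sec:lower}

For $-1<\lambda<1$, let $\Omega_\lambda:=I_m+i\lambda J_m\succ0$. Consider the Riccati equation of the Kalman filter for (\ref{plant}) with this complex noise intensity:
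\begin{equation}\label{ARE}
\begin{gathered}
  AP_\lambda+P_\lambda A^{\rT}+B\Omega_\lambda B^{\rT}-K_\lambda\Pi\Omega_\lambda\Pi^{\rT}K_\lambda^*=0,\\
  K_\lambda:=(P_\lambda C^{\rT}+B\Omega_\lambda\Pi^{\rT})(\Pi\Omega_\lambda\Pi^{\rT})^{-1}.
\end{gathered}
\end{equation}
We use the following standard fact \cite{KSH}. If $A$ is Hurwitz and $\sY\Omega_\lambda\sY^*$ is positive definite on the imaginary axis and at infinity, then (\ref{ARE}) has a unique Hermitian solution for which $A_\lambda:=A-K_\lambda C$ is Hurwitz. This applies by (\ref{coerc}), and uniqueness gives $P_{-\lambda}=\overline{P_\lambda}$.

Let $\cB:=\{\Lambda\in\mA_q:\|\Lambda\|_\infty<1\}$. For $\Lambda\in\cB$, take a spectral decomposition $i\Lambda=\sum_{j=1}^q\lambda_ju_ju_j^*$ with orthonormal $u_j$, and define
\begin{align}
\label{f}
  f(\Lambda)&:=\sum_{j=1}^qu_j^*FP_{\lambda_j}F^{\rT}u_j-\bra\Lambda,F\Theta F^{\rT}+\Ups\ket,
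  \qquad \cZ_*:=\sup_{\Lambda\in\cB}f(\Lambda),\\
\label{kL}
  k_\Lambda(t)&:=\sum_{j=1}^qu_ju_j^*F\re^{tA_{\lambda_j}}K_{\lambda_j}.
\end{align}
Both sums depend only on the spectral projectors of $i\Lambda$. The kernel $k_\Lambda$ is real, because complex conjugation exchanges the contributions of $\lambda$ and $-\lambda$. The matrix $\Lambda$ is a Lagrange multiplier for the CCRs of the estimate, in the sense of the next lemma.

\begin{lem}\label{lem:L}
For $\Lambda\in\cB$ and a real $(q\x p)$ kernel $k$, let
$\cL(k,\Lambda):=\|h_k\|^2+\bra\Lambda,\tau(k)-\Ups\ket$.
Then $\cL(k_\Lambda,\Lambda)=f(\Lambda)$ and
\begin{equation}\label{Lgap}
  \cL(k,\Lambda)\>f(\Lambda)+(1-\|\Lambda\|_\infty)\|\sY\|_\infty^{-2}\|k-k_\Lambda\|^2.
\end{equation}
The function $f$ is concave, bounded above and differentiable, with $\nabla f(\Lambda)=\tau(k_\Lambda)-\Ups$.
\end{lem}
\begin{proof}
Put $B_\lambda:=B-K_\lambda\Pi$. Equation (\ref{ARE}) gives
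$$
  B_\lambda\Omega_\lambda\Pi^{\rT}=-P_\lambda C^{\rT},\qquad
  B_\lambda\Omega_\lambda B^{\rT}=-A_\lambda P_\lambda-P_\lambda A^{\rT},
$$
and hence $A_\lambda P_\lambda+P_\lambda A_\lambda^*+B_\lambda\Omega_\lambda B_\lambda^*=0$. The error transfer function of the Kalman filter is
$\sX-(sI-A_\lambda)^{-1}K_\lambda\sY=(sI-A_\lambda)^{-1}B_\lambda$, and the displayed identities show that
$$
  (sI-A_\lambda)^{-1}B_\lambda\Omega_\lambda\sY^{\sim}=P_\lambda(-sI-A^{\rT})^{-1}C^{\rT}.
$$
The right-hand side is orthogonal to $H^2$. For a row function $\phi$, write $|\phi|_\lambda^2:=\frac1{2\pi}\int_{\mR}(\phi\Omega_\lambda\phi^*)(ix)\rd x$. It follows that, for every complex row $c$ and complex row kernel $w$,
\begin{equation}\label{pyth}
  |c\sX-\hat w\sY|_\lambda^2=cP_\lambda c^*+\big|(\hat w-c(sI-A_\lambda)^{-1}K_\lambda)\sY\big|_\lambda^2.
\end{equation}
For real symmetric $M_1$ and real antisymmetric $M_2$ of order $q$,
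\begin{equation}\label{trace}
  \sum_ju_j^*(M_1+i\lambda_jM_2)u_j=\Tr M_1+\bra\Lambda,M_2\ket.
\end{equation}
By (\ref{hJh}), (\ref{trace}) and (\ref{pyth}) with $c=u_j^*F$ and $w=u_j^*k$,
$$
  \cL(k,\Lambda)=\sum_j|u_j^*\hat h_k|_{\lambda_j}^2-\bra\Lambda,F\Theta F^{\rT}+\Ups\ket
  =f(\Lambda)+\sum_j|u_j^*(\hat k-\hat k_\Lambda)\sY|_{\lambda_j}^2.
$$
In view of (\ref{coerc}), this proves the first two assertions. Thus $f=\min_k\cL(k,\cdot)$ is a minimum of affine functions. It is concave and does not exceed $\cL(0,\cdot)$. Finally, $\cL$ is a coercive quadratic function of $k$ whose coefficients are affine in $\Lambda$. Its minimizer therefore depends smoothly on $\Lambda$, and the chain rule gives the gradient.
\end{proof}

\begin{theorem}\label{th:lower}
Every observer satisfies $\bE(E(t)^{\rT}E(t))\>\cZ_*$ for all $t\>0$. In particular, for any $\nu$, $G$ and $N_2$,
$$
  \cZ_*\<\Zall\<\Zlin.
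$$
\end{theorem}
\begin{proof}
Fix $t$, and assume that $G\xi(t)$ has finite second moments, since otherwise there is nothing to prove. We let $U(t)$ act on the state and $V(t)$ act on the operators. The state is then $\varrho=\varrho_1\ox\varrho_2$, where $\varrho_1$ is a zero-mean Gaussian state on $\cH\ox\cF$ and $\varrho_2$ is a state on $\fH\ox\fF$. In this picture, $X(t)$ acts on $\cH$, and the output $y$ over $[0,t]$ is represented by $\Pi W$. The estimate is represented by $z:=V(t)^{\dagger}G\xi(0)V(t)$, whose entries are affiliated with the algebra $\cM$ of all bounded operators on $\fH\ox\cF_t^{\Pi}\ox\fF$.

On complex linear combinations of self-adjoint operators with finite second moments, consider the semi-inner product
$$
  (\zeta,\eta)_\lambda:=\tfrac{1+\lambda}2\bE(\zeta\eta^{\dagger})+\tfrac{1-\lambda}2\bE(\eta^{\dagger}\zeta),\qquad |\lambda|<1.
$$
Moments are understood through the Hilbert-Schmidt operators $\zeta\sqrt\varrho$ and $\zeta^\dagger\sqrt\varrho$, as in \cite{H}. For a complex row kernel $w$ supported in $[0,t]$, let $y(w):=\int_0^tw(t-s)\rd y(s)$. Since the plant starts in its invariant state, the squared seminorm of $cX(t)-y(w)$ is the left-hand side of (\ref{pyth}). Taking $c=0$ and using (\ref{coerc}), we see that the variables $y(w)$ form a Hilbert space. For a given row $c$, let $\zeta:=cX(t)-y(w_0)$ be the residual of the orthogonal projection onto this space. By (\ref{pyth}), $(\zeta,\zeta)_\lambda\>cP_\lambda c^*$.

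We claim that $\zeta$ is orthogonal to all of $\cM$. For real $w$, differentiation of the Gaussian quasi-characteristic function gives
$$
  \bE(\zeta\re^{iy(w)})=i\bE(\zeta y(w))\,\bE\re^{iy(w)},\qquad
  \bE(\re^{iy(w)}\zeta)=i\bE(y(w)\zeta)\,\bE\re^{iy(w)}.
$$
Hence, for every bounded operator $O$ on $\fH\ox\fF$,
$$
  (\zeta,\re^{-iy(w)}\ox O)_\lambda=i(\zeta,y(w))_\lambda\,\bE\re^{iy(w)}\,\bE O^{\dagger}=0.
$$
The Weyl operators act irreducibly on $\cF_t^{\Pi}$ \cite{P}, so these products span an ultraweakly dense subspace of $\cM$. The functional $\eta\mapsto(\eta,\zeta)_\lambda$ is ultraweakly continuous, because $\zeta\sqrt\varrho$ and $\zeta^\dagger\sqrt\varrho$ are Hilbert-Schmidt. This proves the claim. Each entry of $z$ is the mean square limit of its spectral truncations, which lie in $\cM$, so $\zeta$ is also orthogonal to $z$.

Now take $c=u_j^*F$ and $\lambda=\lambda_j$. The decomposition $u_j^*E=\zeta+(y(w_0)-u_j^*z)$ is orthogonal, whence
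$$
  (u_j^*E,u_j^*E)_{\lambda_j}\>u_j^*FP_{\lambda_j}F^{\rT}u_j.
$$
By the CCRs, $\bE(EE^{\rT})=M_1+iM_2$ with $M_1$ real symmetric and $M_2=F\Theta F^{\rT}+\Ups$. The left-hand side above equals $u_j^*(M_1+i\lambda_jM_2)u_j$. Summing over $j$ and using (\ref{trace}), we obtain $\Tr M_1\>f(\Lambda)$ for every $\Lambda\in\cB$.
\end{proof}

\section{GLOBAL SUFFICIENCY OF LINEAR OBSERVERS}\label{sec:main}

We will approach $\cZ_*$ by a linear observer made of two parts. The first realizes a kernel close to $k_\Lambda$. The second is a fast chain of cavities which supplies the missing commutators and takes up the prescribed noise. The following lemma allows the construction to be carried out in convenient coordinates.

\begin{lem}\label{lem:witt}
Let $\vartheta,\vartheta'\in\mA_\nu$ be nonsingular. Suppose $\Xi,\Xi'\in\mR^{j\x\nu}$ satisfy $\rank\Xi=j$ and $\Xi\vartheta\Xi^{\rT}=\Xi'\vartheta'\Xi'^{\rT}$. Then $\Xi'$ is a limit of matrices $\Xi\Sigma$ with $\Sigma\vartheta'\Sigma^{\rT}=\vartheta$. If $\rank\Xi'=j$, it is itself such a matrix.
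\end{lem}
\begin{proof}
The last assertion is Witt's theorem: a form-preserving isomorphism between subspaces of two symplectic spaces of equal dimension extends to the whole spaces. Now suppose the row space $\cR$ of $\Xi'$ has dimension $j'<j$, and let $\cR^\perp$ be its complement with respect to $\vartheta'$. If $\cR^\perp\subset\cR$, then $\Xi'\vartheta'\Xi'^{\rT}$ has rank $2j'-\nu$. This is impossible, since $\rank(\Xi\vartheta\Xi^{\rT})\>2j-\nu$ by Sylvester's inequality. Choose a row $v\in\cR^\perp\setminus\cR$ and a column $c\ne0$ with $c^{\rT}\Xi'=0$. For every $\eps\ne0$, the matrix $\Xi'+\eps cv$ has rank $j'+1$ and the same $\vartheta'$-products of rows as $\Xi'$. Repeating this step gives matrices of rank $j$ arbitrarily close to $\Xi'$.
\end{proof}

For a Hurwitz matrix $\alpha$ of order $d$ and $\beta\in\mR^{d\x p}$, let $\theta\in\mA_d$ be the solution of
\begin{equation}\label{theta}
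  \alpha\theta+\theta\alpha^{\rT}+\beta J_p\beta^{\rT}=0.
\end{equation}
We call the pair $(\alpha,\beta)$ \emph{nondegenerate} if $\det\theta\ne0$. Note that $\tau(k)=c\theta c^{\rT}$ for $k(t)=c\re^{t\alpha}\beta$.

In every even order $d$, a chain of passive cavities provides an example. Let $\mathbf1$ be the column of $d/2$ ones, and let $\Delta$ be the strictly lower triangular part of $\mathbf1\mathbf1^{\rT}$. Put $\alpha_0:=-(I_{d/2}+2\Delta)\ox I_2$ and $\beta_0:=\sqrt2\,\mathbf1\ox\begin{bmatrix}I_2&0\end{bmatrix}\in\mR^{d\x p}$. Then $\alpha_0$ is Hurwitz and
\begin{equation}\label{chain}
  \alpha_0+\alpha_0^{\rT}+\beta_0\beta_0^{\rT}=0,\qquad
  \alpha_0J_d+J_d\alpha_0^{\rT}+\beta_0J_p\beta_0^{\rT}=0.
\end{equation}
It follows that \emph{nondegenerate pairs are dense} among the Hurwitz pairs of even order. Indeed, along the segment from $(\alpha,\beta)$ to $(\alpha_0,\beta_0)$, the determinant of $\theta$ is a rational function of the parameter, and it is nonzero at the second endpoint.

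\begin{lem}\label{lem:real}
Suppose (\ref{rank}) holds. Let $k(t)=c\re^{t\alpha}\beta$ be a real $(q\x p)$ kernel, with $(\alpha,\beta)$ nondegenerate of order $d$. If
\begin{equation}\label{nuk}
  \nu\>d+\rank\big(S-\diag(\tau(k),0)\big),
\end{equation}
then $\Zlin\<\|h_k\|^2+\|\Ups-\tau(k)\|_1$.
\end{lem}
\begin{proof}
The number $d':=\nu-d$ is even. By (\ref{nuk}) and the normal form of antisymmetric matrices, there are $G_2\in\mR^{q\x d'}$ and $N_3\in\mR^{\ell\x d'}$ such that
\begin{equation}\label{fact}
  S-\diag(\tau(k),0)=\begin{bmatrix}G_2\\N_3\end{bmatrix}J_{d'}\begin{bmatrix}G_2\\N_3\end{bmatrix}^{\rT}.
\end{equation}
Given $\eps>0$, we can also arrange that
\begin{equation}\label{G2}
  \|G_2\|^2\<\|\Ups-\tau(k)\|_1+\eps.
\end{equation}
To see this, take an orthogonal $O$ with $O(\Ups-\tau(k))O^{\rT}=\diag(t_1\bJ,\ldots,t_j\bJ,0)$ and $t_1,\ldots,t_j>0$. The first $j$ pairs of rows of $OG_2$, divided by $\sqrt{t_1},\ldots,\sqrt{t_j}$, form part of a symplectic basis. The other rows span an isotropic subspace of their symplectic complement. A symplectic transformation therefore maps the normalized pairs to standard basis vectors and squeezes the other rows to any desired size. Applying it on the right to both $G_2$ and $N_3$ preserves (\ref{fact}) and gives (\ref{G2}), since $\|\Ups-\tau(k)\|_1=2(t_1+\ldots+t_j)$.

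With $\theta$ from (\ref{theta}), consider the data
$$
  \vartheta':=\diag(\theta,J_{d'}),\qquad
  \Xi':=\begin{bmatrix}G'\\N_0'\end{bmatrix}:=\begin{bmatrix}c&G_2\\0&N_3\end{bmatrix},\qquad N_2':=DN_0'.
$$
By (\ref{fact}), $\Xi'\vartheta'\Xi'^{\rT}=S$. Let $(\alpha_0,\beta_0)$ be the chain of order $d'$, and put
$$
  c_1:=-J_p\beta^{\rT}\theta^{-1},\qquad \beta_1:=2J_{d'}N_3^{\rT}D^{\rT},\qquad \alpha_1:=\beta_1J_\mu DN_3.
$$
For $\kappa>0$, define a system with variables $\xi'=(\xi^{(1)},\xi^{(2)})$ by
\begin{equation}\label{twopart}
\begin{aligned}
  \rd\xi^{(1)}&=\alpha\xi^{(1)}\rd t+\beta\rd y,\\
  \rd\xi^{(2)}&=(\kappa\alpha_0+\alpha_1)\xi^{(2)}\rd t+\sqrt\kappa\,\beta_0(c_1\xi^{(1)}\rd t+\rd y)+\beta_1\rd\omega.
\end{aligned}
\end{equation}
Its $\omega$-gain is $2\vartheta'N_2'^{\rT}$, and it satisfies (\ref{PRobs}) with $\vartheta'$. Indeed, the first diagonal block of that equation is (\ref{theta}). The lower off-diagonal block is $\sqrt\kappa\beta_0(c_1\theta+J_p\beta^{\rT})=0$. The second diagonal block vanishes by (\ref{chain}) and the identity $\alpha_1J_{d'}+J_{d'}\alpha_1^{\rT}+\beta_1J_\mu\beta_1^{\rT}=0$. For large $\kappa$, the matrix $\alpha_\kappa:=\kappa\alpha_0+\alpha_1$ is Hurwitz, so (\ref{twopart}) is a linear observer for the primed data.

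The pair $(X,\xi^{(1)})$ obeys a closed linear QSDE which does not involve $\kappa$; let $A_1$ be its dynamics matrix. Let $P_{21}$ be the real steady-state cross-covariance of $\xi^{(2)}$ with this pair, and let $P_{22}$ be the real covariance of $\xi^{(2)}$. The Lyapunov equation gives $\alpha_\kappa P_{21}+P_{21}A_1^{\rT}=O(\sqrt\kappa)$, whence $P_{21}=O(\kappa^{-1/2})$ as $\kappa\to\infty$. It then gives
$$
  \alpha_\kappa P_{22}+P_{22}\alpha_\kappa^{\rT}+\kappa\beta_0\beta_0^{\rT}=O(1),
$$
so that $P_{22}\to I_{d'}$ by (\ref{chain}). The error is $(FX-c\xi^{(1)})-G_2\xi^{(2)}$, and the cost thus tends to $\|h_k\|^2+\|G_2\|^2$. If $d'=0$, the second subsystem is absent and no limit is needed.

Finally, fix a large $\kappa$ and the corresponding matrices $r$, $N_1$. By Lemma~\ref{lem:witt}, replace $\Xi'$ with a nearby matrix $\Xi\Sigma$, where $\Sigma\vartheta'\Sigma^{\rT}=\vartheta$. The coefficients (\ref{ab}) depend continuously on this matrix, so stability is retained and the cost changes arbitrarily little. In the variables $\xi:=\Sigma\xi'$, the resulting linear observer has exactly the prescribed $\vartheta$, $G$ and $N_2$. The assertion now follows from (\ref{G2}).
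\end{proof}

\begin{theorem}\label{th:main}
Suppose the plant matrix $A$ is Hurwitz, the rank condition (\ref{rank}) holds, and
\begin{equation}\label{order}
  \nu\>(n+1)q+\ell-1.
\end{equation}
Then linear observers are globally sufficient, and the optimal value is given by (\ref{ARE}) and (\ref{f}):
$$
  \Zlin=\Zall=\cZ_*.
$$
\end{theorem}
\begin{proof}
By Theorem~\ref{th:lower}, it suffices to show that $\Zlin\<\cZ_*$. Fix $\delta>0$. Since $f$ is bounded above, the function $f(\Lambda)+\delta\ln\det(I_q+i\Lambda)$ tends to $-\infty$ at the boundary of $\cB$ and has a maximizer $\Lambda\in\cB$. Put $M:=\delta(I_q+i\Lambda)^{-1}\succ0$. The gradient of the logarithmic term is $\Im M$, so Lemma~\ref{lem:L} gives
$$
  \Ups-\tau(k_\Lambda)=\Im M,\qquad \|h_{k_\Lambda}\|^2=f(\Lambda)+\bra\Lambda,\Im M\ket.
$$
Also, $\|\Im M\|_1=\frac12\|M-\overline M\|_1\<\Tr M$, and $\Tr M+\bra\Lambda,\Im M\ket=\Tr(M(I_q+i\Lambda))=\delta q$. Therefore,
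\begin{equation}\label{near}
  \|h_{k_\Lambda}\|^2+\|\Ups-\tau(k_\Lambda)\|_1\<f(\Lambda)+\delta q\<\cZ_*+\delta q.
\end{equation}
By (\ref{kL}), the real stable function $\hat k_\Lambda$ has McMillan degree at most $nq$. After adding unused states if necessary, it has a real Hurwitz realization of the even order $nq$. Hence $k_\Lambda$ is an $L^2$ limit of kernels $k$ with nondegenerate realizations of order $d=nq$. The rank in (\ref{nuk}) is even and at most $q+\ell$, while $\nu-nq$ is even and at least $q+\ell-1$. Thus (\ref{nuk}) holds for each such $k$. Lemma~\ref{lem:real}, the $L^2$ continuity of $h_k$ and $\tau(k)$, and (\ref{near}) give $\Zlin\<\cZ_*+\delta q$. Let $\delta\to0$.
\end{proof}

Under the assumptions of Theorem~\ref{th:main}, if a linear observer is within $\eps\>0$ of the linear optimum, then no change of $\Gamma$ and $\Phi$ lowers its cost by more than $\eps$. The theorem concerns infima. It does not assert that they are attained, or that every stationary point is optimal.

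\section{SHARPNESS OF THE ORDER CONDITION}\label{sec:sharp}

Under a regularity assumption, the least order at which linear observers approach $\cZ_*$ can be found exactly. Let $S_0:=S-\diag(\Ups,0)$.

\begin{theorem}\label{th:exact}
Suppose (\ref{rank}) holds and $f$ attains its supremum at some $\Lambda\in\cB$. Let $k_\Lambda(t)=c\re^{t\alpha}\beta$ be a minimal real realization, of order $d$, and suppose $(\alpha,\beta)$ is nondegenerate. Then $\Zlin=\cZ_*$ if and only if $\nu\>d+\rank S_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:L}, $\Ups=\tau(k_\Lambda)=c\theta c^{\rT}$ and $\cZ_*=\|h_{k_\Lambda}\|^2$. Sufficiency follows from Lemma~\ref{lem:real}.

For necessity, (\ref{lincost}) and (\ref{Lgap}) show that every linear observer satisfies
\begin{align}
\nonumber
  \cZ&=\cL(k,\Lambda)+\|g\|^2+\Big\bra\Lambda,\int_0^\infty gJ_\mu g^{\rT}\rd t\Big\ket\\
\label{excess}
  &\>\cZ_*+(1-\|\Lambda\|_\infty)\big(\|\sY\|_\infty^{-2}\|k-k_\Lambda\|^2+\|g\|^2\big).
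\end{align}
Along a sequence of linear observers with $\cZ\to\cZ_*$, we therefore have $k\to k_\Lambda$ and $g\to0$ in $L^2$. Let $O\succ0$ be the observability Gramian of $(\alpha,c)$, and put $\phi(t):=O^{-1}\re^{t\alpha^{\rT}}c^{\rT}$. Then $\phi\in L^1\cap L^2$ and $\int_0^\infty\phi(t)c\re^{t\alpha}\rd t=I_d$. For each observer in the sequence, define $Q:=\int_0^\infty\phi(t)G\re^{ta}\rd t\in\mR^{d\x\nu}$. By Minkowski's inequality,
$$
  Q\re^{sa}\begin{bmatrix}b_1&b_2\end{bmatrix}
  =\int_0^\infty\phi(t)\begin{bmatrix}k(t+s)&g(t+s)\end{bmatrix}\rd t
  \longrightarrow\begin{bmatrix}\re^{s\alpha}\beta&0\end{bmatrix}
$$
in $L^2$ as a function of $s\>0$. The integral form of (\ref{PRobs}) then gives $Q\vartheta Q^{\rT}\to\theta$ and $G\vartheta Q^{\rT}\to c\theta$. Moreover, $2Q\vartheta N_0^{\rT}D^{\rT}=Qb_2=\int_0^\infty\phi g\,\rd t\to0$, so that $Q\vartheta N_0^{\rT}\to0$. Consequently,
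$$
  \begin{bmatrix}Q\\G-cQ\\N_0\end{bmatrix}\vartheta\begin{bmatrix}Q\\G-cQ\\N_0\end{bmatrix}^{\rT}
  \longrightarrow\diag(\theta,S_0).
$$
The matrices on the left have rank at most $\nu$, and so does their limit.
\end{proof}

In this setting, (\ref{excess}) also shows that no linear observer attains $\cZ_*$ if $g(0)=Gb_2\ne0$.

Nonlinear observers need fewer variables. By a \emph{spare mode} we mean a conjugate pair of real linear combinations of $\xi$ which commute with $G\xi$ and $\Psi$. By an \emph{enlarged problem} we mean the CQF problem with data $\diag(\vartheta,J_{2j})$, $\begin{bmatrix}G&0\end{bmatrix}$ and $\begin{bmatrix}N_2&0\end{bmatrix}$ for some $j\>0$.

\begin{lem}\label{lem:pack}
Suppose there is a spare mode. Then the cost of any linear observer for an enlarged problem is the cost of an observer for the original problem. If, in addition, (\ref{rank}) holds, then $\Zall=\cZ_*$.
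\end{lem}
\begin{proof}
By the Stone-von Neumann theorem, $\fH=\fH_1\ox L^2(\mR)$, where the second factor carries the spare mode and $G\xi$, $\Psi$ act on $\fH_1$. The enlarged observer lives on $\fH_1\ox L^2(\mR^{j+1})$, with the same operators $G\xi$, $\Psi$ on $\fH_1$. List the Hermite basis of $L^2(\mR^{j+1})$ in order of increasing total degree, and map it to the Hermite basis of $L^2(\mR)$. Tensored with the identity on $\fH_1$, this unitary operator transports $\Gamma$, $\Phi$ and $V$ to $\fH$, and leaves $G\xi$ and $\Psi$ unchanged.

A basis vector of degree $e$ receives an index between $e$ and $(e+1)^{j+1}$. The unitary operator and its inverse therefore preserve the Schwartz space and the finiteness of all moments. Since the cost of a stable linear observer is the same for all initial states with finite second moments, the transported observer has the same cost.

Enlargement changes neither (\ref{rank}) nor $\cZ_*$. The last assertion thus follows from Theorem~\ref{th:lower} and from Theorem~\ref{th:main} with $j$ large.
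\end{proof}

The transported observer is ergodic, being unitarily equivalent to a stable linear one. Its energy operators are continuous on the Schwartz space, so they are Weyl quantizations of tempered distributions \cite{F}, and in this sense functions of $\xi$.

Our examples are built from the following one-mode plant with detuning $l>0$. It has a loss channel, which is observed, and an amplification channel, which is not:
\begin{equation}\label{mode}
  \Theta=\bJ,\qquad R=\tfrac l2I_2,\qquad N=\begin{bmatrix}I_2\\\sigma/\sqrt2\end{bmatrix},\qquad
  \Pi=\begin{bmatrix}I_2&0\end{bmatrix},\qquad \sigma:=\diag(1,-1).
\end{equation}
Here $A=l\bJ-I_2$, $B=\begin{bmatrix}2\bJ&\sqrt2\bJ\sigma\end{bmatrix}$ and $C=2\bJ$. Also, $B\Omega_\lambda B^{\rT}=6I_2+2i\lambda\bJ$ and $B\Omega_\lambda\Pi^{\rT}=2\bJ(I_2+i\lambda\bJ)$. Let $v_\varsigma$, $\varsigma=\pm1$, be unit vectors with $i\bJ v_\varsigma=\varsigma v_\varsigma$. In this basis, (\ref{ARE}) has a diagonal solution, whose entries satisfy $-2P+4+2w-4(P-w)^2/w=0$ with $w:=1+\varsigma\lambda$. Put $\gamma(x):=\sqrt{1+16/(1+x)}$. The stabilizing root is $P=w(\gamma(\varsigma\lambda)+3)/4$, and
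\begin{equation}\label{modek}
  \re^{tA_\lambda}K_\lambda=\sum_{\varsigma=\pm1}\tfrac{i\varsigma}2\big(\gamma(\varsigma\lambda)-1\big)\,
  \re^{-(\gamma(\varsigma\lambda)+i\varsigma l)t}\,v_\varsigma v_\varsigma^*.
\end{equation}

\begin{theorem}\label{th:sharp}
Let $n\>2$ and $\nu$ be even, let $q\>1$ and $\ell\>0$, and suppose that
\begin{equation}\label{range}
  q+\max(q,\ell)+2\<\nu\<nq+\ell+\min(q,\ell)-2.
\end{equation}
Then there is a CQF problem with these dimensions, a Hurwitz matrix $A$ and property (\ref{rank}), in which $\Zall=\cZ_*<\Zlin$. For $\ell\>q$, this covers every even $\nu\>q+\ell+2$ which violates (\ref{order}).
\end{theorem}
\begin{proof}
Take $n/2$ independent copies of (\ref{mode}) with $l=1,\ldots,n/2$, so that $p=n$. Let $v_{l\varsigma}$ be the vector $v_\varsigma$ of the $l$th copy. Choose $\Lambda\in\cB$ with distinct eigenvalues. Then choose a real $F$ with $u_j^*Fv_{l\varsigma}\ne0$ for all $j,l,\varsigma$; this excludes only finitely many proper subspaces. By (\ref{kL}) and (\ref{modek}), $k_\Lambda$ is a linear combination, with nonzero coefficients, of the $nq$ kernels
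$$
  u_j\,\re^{-(\gamma(\varsigma\lambda_j)+i\varsigma l)t}\,v_{l\varsigma}^*.
$$
The exponents are distinct, because $\gamma$ is injective. The diagonal complex realization $(\alpha,\beta,c)$ in which $\beta$ has rows $v_{l\varsigma}^*$ is therefore minimal, and $d=nq$. For this realization, $\int_0^\infty\re^{t\alpha}\beta J_p\beta^*\re^{t\alpha^*}\rd t$ is block diagonal with respect to $(l,\varsigma)$, with blocks
$$
  -i\varsigma\Big(\frac1{\gamma(\varsigma\lambda_j)+\gamma(\varsigma\lambda_{j'})}\Big)_{1\<j,j'\<q}.
$$
Each block is a nonzero multiple of the Gram matrix of distinct exponentials, and is nonsingular. The matrix $\theta$ of a minimal real realization is congruent to this integral, so that realization is nondegenerate.

Now set
$$
  \vartheta:=\diag\Big(\begin{bmatrix}\tau(k_\Lambda)&I_q\\-I_q&0\end{bmatrix},J_{\nu-2q}\Big),\qquad
  \Xi:=\begin{bmatrix}I_{q+\ell}&0\end{bmatrix},
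$$
and let $N_2$ be $N_0$, padded with zero rows to an even number of rows. Then (\ref{rank}) holds and $\Ups=\tau(k_\Lambda)$, so $\Lambda$ maximizes the concave function $f$ by Lemma~\ref{lem:L}. The rank of $S_0$ is the largest even integer not exceeding $\ell+\min(q,\ell)$. The second inequality in (\ref{range}) gives $\nu<d+\rank S_0$, whence $\Zlin>\cZ_*$ by Theorems~\ref{th:lower} and~\ref{th:exact}. By the first inequality, the last two entries of $\xi$ form a spare mode, and $\Zall=\cZ_*$ by Lemma~\ref{lem:pack}.
\end{proof}

For example, with $q=2$, $\ell=0$ and $n\>6$, nonlinear observers can strictly outperform linear ones at the plant's own order $\nu=n$.

\section{FAILURE WITHOUT THE RANK CONDITION}\label{sec:rank}

If (\ref{rank}) fails, the environment of the observer may monitor the estimate itself. In that case, it can happen that no order is large enough.

\begin{theorem}\label{th:fail}
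Consider the plant (\ref{mode}) with $l=1$ and $F=\begin{bmatrix}1&0\end{bmatrix}$. Let $\nu\>4$ be even, let $\vartheta\in\mA_\nu$ be nonsingular, let $G$ be a nonzero row, and let $N_2=\begin{bmatrix}G\\0\end{bmatrix}\in\mR^{2\x\nu}$. Then $\Zall<\Zlin$.
\end{theorem}
\begin{proof}
Here $b_2=\begin{bmatrix}2\vartheta G^{\rT}&0\end{bmatrix}$, so the last term of (\ref{PRobs}) vanishes. By the integral form of that equation, the noise kernel of a linear observer is $g(t)=\begin{bmatrix}2\chi_k(t)&0\end{bmatrix}$ for $t\>0$, where
$$
  \chi_k(t):=\int_{\mR}k(t+s)\bJ k(s)^{\rT}\rd s.
$$
The function $\chi_k$ is odd on $\mR$, with two-sided transform $\hat\chi_k=\hat k\bJ\hat k^{\sim}$. By (\ref{lincost}), the cost of the observer is
\begin{equation}\label{J}
  \cJ(k):=\|h_k\|^2+2\int_{\mR}\chi_k^2\,\rd t.
\end{equation}
Let $\cJ_*$ be the infimum of $\cJ$ over all real rational $(1\x2)$ kernels, so that $\cJ_*\<\Zlin$.

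We first show that $\Zall\<\cJ_*$. Any rational kernel has a Hurwitz realization $(\alpha,\beta,c)$ of even order at least $\nu$. With an arbitrarily small change in $\cJ$, we may assume that $(\alpha,\beta)$ is nondegenerate and $c\ne0$. By (\ref{PRobs}) and (\ref{theta}), this pair defines a linear observer with CCR matrix $\theta$, estimate matrix $c$ and noise coupling matrix $\begin{bmatrix}c^{\rT}&0\end{bmatrix}^{\rT}$. Lemma~\ref{lem:witt}, applied to single rows, turns it into a linear observer for an enlarged problem. Since $\nu\>4$, there is a spare mode, and Lemma~\ref{lem:pack} gives $\Zall\<\cJ_*$.

Suppose, for a contradiction, that $\Zlin=\cJ_*$. A minimizing sequence of linear observers has kernels $k_j$ which are bounded in $L^2$, by (\ref{coerc}). Write $\hat k_j=\pi_j/\rho_j$, where $\pi_j$ is a row of real polynomials and $\rho_j$ is a real polynomial, all of degree at most $\nu$. Normalize their joint coefficient vector to unit length. Along a subsequence, $(\pi_j,\rho_j)\to(\pi,\rho)\ne0$ and $k_j\to k$ weakly. The bound $\|\hat k_j(s)\|\<\|k_j\|/\sqrt{2\Re s}$ for $\Re s>0$ excludes $\rho=0$. Hence $\hat k=\pi/\rho$, and $k$ is a rational kernel because $\hat k\in H^2$. Also, $\hat k_j\to\hat k$ almost everywhere on the imaginary axis. By the Plancherel theorem and Fatou's lemma, $\cJ(k)=\cJ_*$.

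The derivative of (\ref{J}) at $k$ along a real rational kernel $w$ is $-\frac1\pi\int_{\mR}(\phi\hat w^*)(ix)\rd x$, where
$$
  \phi:=\hat h_k\sY^{\sim}+4\hat\chi_k\hat k\bJ.
$$
This derivative vanishes for all such $w$, and they are dense in $L^2$. Thus $\phi$ has no poles in the open left half-plane. Direct computation for (\ref{mode}) gives, with $s_\varsigma:=s+i\varsigma$,
\begin{equation}\label{euler}
  \phi v_\varsigma=2i\varsigma\frac{s_\varsigma+5}{1-s_\varsigma^2}Fv_\varsigma
  -\Big(1+\frac{16}{1-s_\varsigma^2}+4i\varsigma\hat\chi_k\Big)\hat kv_\varsigma.
\end{equation}
Suppose $\hat\chi_k$ has a pole $s_0$ with $\Re s_0<0$. Then $\hat kv_\varsigma$ has a pole at $s_0$ for some $\varsigma$. The first term on the right of (\ref{euler}) has only simple poles, so the expression in parentheses must be regular at $s_0$. Therefore $s_0=-1-i\varsigma$, and the pole of $\hat\chi_k$ is simple, with residue $2i\varsigma$. Since $\chi_k$ is real, it follows that $\chi_k(t)=4\re^{-t}\sin t$ for $t\>0$. But then
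$$
  \cJ(k)\>64\int_0^\infty\re^{-2t}\sin^2t\,\rd t=8>3=\cJ(0),
$$
which contradicts minimality.

Thus $\hat\chi_k$ has no poles in the left half-plane. Hence $\chi_k$ vanishes for $t>0$ and, being odd, vanishes identically. The condition on $\phi$ now says that $k$ minimizes the strictly convex function $\|h_k\|^2$. By Lemma~\ref{lem:L}, $k$ is the kernel (\ref{kL}) with $\Lambda=0$. For that kernel, (\ref{modek}) gives
$$
  i\hat\chi_k(ix)=\sum_{\varsigma=\pm1}\varsigma|\hat k(ix)v_\varsigma|^2
  =\frac{(\sqrt{17}-1)^2}8\Big(\frac1{17+(x+1)^2}-\frac1{17+(x-1)^2}\Big),
$$
which is not identically zero. This contradiction proves that $\Zall\<\cJ_*<\Zlin$.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

For stable linear quantum plants, the first-order sufficiency of linear observers established in \cite{V_weyl} has a global counterpart. Under the rank condition (\ref{rank}) and the order condition (\ref{order}), linear and arbitrary observers of the same order have the same optimal value, which is found by a finite-dimensional concave maximization. Neither condition can be omitted, and the order bound is exact for $\ell\>q$ and $nq>4$. We have not determined the exact worst-case order for $\ell<q$, the optimal value when (\ref{rank}) fails, or whether finite sums of Weyl variations already achieve the improvements in Theorems~\ref{th:sharp} and~\ref{th:fail}.

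\end{document}
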